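# Characterization of the complete GUS-property in semidefinite linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear transformation $L$ on Hermitian matrices of order $n$ acts blockwise in every order $nk$. We characterize the transformations for which all the resulting semidefinite linear complementarity problems have convex solution sets, and those for which all have unique solutions. Unless $L$ is multiplicative up to sign, convexity in all orders is equivalent to an eigenvalue inequality with a fractional exponent for $L$ or its adjoint. It is also equivalent to a dimension-free bound, in some Schatten norm, for the scaled Newton equations. Multiplicative transformations are a real exception, and the exponent cannot be fixed in advance.

*Keywords:* Multiplicative transformations; Complementarity; Global uniqueness; Schatten norms

## 1. Introduction

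Let $\mathcal H^n$ be the real space of Hermitian matrices of order $n$, and write $X\succeq0$ when $X$ is positive semidefinite. For a linear transformation $L$ on $\mathcal H^n$ and $Q\in\mathcal H^n$, let $\mathrm{SOL}(L,Q)$ be the solution set of the semidefinite linear complementarity problem

$$X\succeq0,\qquad Y:=L(X)+Q\succeq0,\qquad XY=0.$$

The transformation has the *Q-property* if this set is always nonempty, and the *GUS-property* if it always has exactly one element. Gowda and Song [9] showed that the GUS-property amounts to their P-property together with a commutativity condition on pairs of solutions. It remains to understand which transformations satisfy these conditions.

Two sources of the GUS-property are well known. One is strong monotonicity: $\operatorname{tr}XL(X)>0$ for $X\ne0$. The other is the multiplicative transformation $M_A(X):=AXA^*$, which need not be monotone. In the real case Balaji [1], completing work of Sampangi Raman [13], proved that both the Q- and GUS-properties of $M_A$ are equivalent to definiteness of $A+A^T$. See [15] for recent work on $M_A$.

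Neither source depends on the order of the matrices. Every nonzero $L$ can be written as

$$L(X)=\sum_{i=1}^d\epsilon_iA_iXA_i^*,\qquad \epsilon_i=\pm1,\tag{1}$$

with $A_1,\dots,A_d$ linearly independent; $d$ is the rank of the Choi matrix of $L$ [3]. Thus $d=1$ means $L=\pm M_A$. Let $L_k$ be the transformation on $\mathcal H^{nk}$ with coefficients $A_i\otimes I_k$. It applies the formula (1) to each block of a $k\times k$ array of blocks. Both sources give the GUS-property for every $L_k$, which we call the *complete GUS-property*. Our aim is to determine all transformations with this property.

For $1<p\le2$, call $L$ *$p$-monotone* if, for every $k$ and $X\in\mathcal H^{nk}$, the eigenvalues $\lambda_j$ of $XL_k(X)$ satisfy

$$\sum_j\operatorname{Re}\,(-\lambda_j)^{p/2}\le0.\tag{2}$$

Powers are principal values. For $p=2$ this is ordinary monotonicity. Let $L^*$ be the adjoint of $L$, whose coefficients are the $A_i^*$, and let $\|\cdot\|_p$ be the Schatten norm.

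**Theorem 1.** *Let $L$ be given by* (1) *with $d\ge2$. Then the following are equivalent:*

1. *$\mathrm{SOL}(L_k,Q)$ is convex, possibly empty, for every $k$ and $Q\in\mathcal H^{nk}$.*
2. *For some $p\in(1,2]$, either $L$ or $L^*$ is $p$-monotone.*
3. *There are $p\in(1,\infty)$ and $C$ such that, for all $k$, $S\in\mathcal H^{nk}$ and $G\in\mathbb C^{nk\times nk}$,*
$$\|S\|_p\le C\,\|S+G^*L_k(GSG^*)G\|_p.$$

**Theorem 2.** *A nonzero $L$ has the complete GUS-property if and only if one of the following holds:*

(a) *$L=M_A$, where $u^*Au\ne0$ for every nonzero $u\in\mathbb C^n$.*

(b) *$d\ge2$, the conditions of Theorem 1 hold, and for every $k$ the only $X\in\mathcal H^{nk}$ with $XL_k(X)=0$ is $X=0$.*

When the $A_i$ are real, both theorems also hold for real symmetric matrices (Remark 1).

The main assertion is (1) ⇒ (2) in Theorem 1, where a qualitative hypothesis forces an inequality that is uniform in the order. The closest earlier result we know is Väliaho's theorem [16] that a sufficient matrix satisfies a $P_*(\kappa)$ inequality; a new proof is in [6]. There the order is fixed, and the constant, which controls interior-point methods, can be exponentially large [5]. Here the conditions of Theorem 1 yield a path-following bound that does not depend on $L$ (Corollary 2).

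The implication fails for multiplicative transformations (Example 1), and exponents arbitrarily close to $1$ are needed (Example 2). Our theorems concern all orders at once. They do not characterize the GUS-property in a single order, and (2) is not in general a finite test. Corollary 1 gives a class for which it reduces to one.

## 2. Preliminaries

We use the following notation.

- $\Re X:=(X+X^*)/2$, $\Im X:=(X-X^*)/2i$ and $\langle X,Y\rangle:=\operatorname{Re}\operatorname{tr}(Y^*X)$. An unmarked norm is the Euclidean or operator norm.
- $X^+$ and $X^-$ are the positive and negative parts of a Hermitian matrix.
- $\phi_\rho(W):=\sum_j\operatorname{Re}(-w_j)^\rho$, where the $w_j$ are the eigenvalues of $W$. This is jointly continuous in $\rho>0$ and $W$.
- $g(u,v):=\sum_i\epsilon_i(u^*A_iu)\overline{(v^*A_iv)}$ for $u,v\in\mathbb C^n$.
- $L_G(S):=G^*L_k(GSG^*)G$.
- $L$ has the *complete convexity property* if it satisfies item 1 of Theorem 1.

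**Definition 1.**

- A *compression* of order $r$ is a tuple $\mathbf a=(a_1,\dots,a_d)$ with $a_i=U^*(A_i\otimes I_k)U$ for some $k$ and $U\in\mathbb C^{nk\times r}$. These tuples form a convex cone $\mathcal A_r$.
- For $\mathbf a,\mathbf b\in\mathcal A_r$, put $[\mathbf a,\mathbf b]:=\sum_i\epsilon_ia_ib_i^*$ and $\mathcal C(\mathbf a):=\{[\mathbf a,\mathbf b]:\mathbf b\in\mathcal A_r\}$.
- A *multiplier* of $\mathbf a$ is a matrix $Z$ with $\langle W,Z\rangle\ge0$ for all $W\in\mathcal C(\mathbf a)$.
- A bounded open set $\mathcal O\subset\mathbb C^{r\times r}$ is *rich* if, for each $\rho\in[\frac12,1]$, it contains a matrix $W$ that has a real characteristic polynomial, has an eigenvalue with positive real part, and satisfies $\phi_\rho(W)>0$.

Compressions are closed under direct sums, under $\mathbf a\mapsto G^*\mathbf aG$ for rectangular $G$, and under $\mathbf a\mapsto\mathbf a\otimes E$ for $E\succeq0$. The compressions for $L^*$ are the tuples $\mathbf a^*:=(a_i^*)$. The cone $\mathcal C(\mathbf a^*)$ and the multipliers of $\mathbf a^*$ are always formed relative to $L^*$.

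The interior of $\mathcal A_r$ is taken in its real span. A property is *generic* if it holds off the zero set of a nonzero polynomial on that span. Interior points having finitely many prescribed generic properties are dense in $\mathcal A_r$.

If $X_1,X_2$ solve the same problem, with corresponding $Y_1,Y_2$, then

$$(X_1-X_2)(Y_1-Y_2)=-(X_1Y_2+X_2Y_1)=-(X_1+X_2)(Y_1+Y_2).\tag{3}$$

The segment joining them consists of solutions if and only if the trace of (3) is zero. In that case the matrix (3) itself is zero.

We need two published results.

**Theorem 3.** *For $1<p<\infty$ there are constants $c_p,\beta_p\ge1$, independent of the order, such that:*

(i) (Macaev; see [8, Chapter III]) *$\|\Re N\|_p\le c_p\|\Im N\|_p$ for every nilpotent matrix $N$.*

(ii) (Davies [4]) *$\|X^+-Y^+\|_p\le\beta_p\|X-Y\|_p$ for Hermitian $X,Y$.*

## 3. Result

We first show that convexity produces multipliers that are triangular in any prescribed basis. When $d\ge2$, a suitable compression forces such a multiplier to be controlled by one corner. If item 2 of Theorem 1 fails, we choose the basis so that the resulting estimates for the multiplier and its inverse are incompatible. The test matrices for this step are constructed in the Appendix.

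**Lemma 1.** *If $L$ has the complete convexity property, then no $[\mathbf a,\mathbf b]$ is similar to a negative definite matrix.*

**Proof.** Let $U,V$ define $\mathbf a,\mathbf b$, with the same $k$. Then $[\mathbf a,\mathbf b]=U^*L_k(UV^*)V$. Replacing $(U,V)$ by $(UB,VB^{-*})$ changes this matrix by an arbitrary similarity. Suppose, then, that it equals $-\Lambda$ with $\Lambda\succ0$. Put

$$P_1:=\frac1{\sqrt2}\begin{bmatrix}U\\V\end{bmatrix},\qquad P_2:=\frac1{\sqrt2}\begin{bmatrix}U\\-V\end{bmatrix},\qquad X_j:=P_jP_j^*,\qquad H:=L_{2k}(X_1-X_2).$$

For $P:=[P_1\ P_2]$ we have $P^*HP=\operatorname{diag}(-\Lambda,\Lambda)$. Appending a basis of $\ker P^*H$ to $P$ gives a nonsingular $G$ with $G^*HG=\operatorname{diag}(-\Lambda,\Lambda,H_0)$. Define

$$Y_1:=G^{-*}\operatorname{diag}(0,\Lambda,H_0^+)G^{-1},\qquad Y_2:=G^{-*}\operatorname{diag}(\Lambda,0,H_0^-)G^{-1}.$$

Then $Y_1-Y_2=H$ and $X_jY_j=0$, so $X_1,X_2$ solve the same problem. The trace of (3) is $-2\operatorname{tr}\Lambda\neq0$, contradicting convexity. □

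The separation argument in the next lemma is of the kind used for diagonal stability in [2].

**Lemma 2.** *Let $\mathbf a\in\mathcal A_r$.*

(i) *If $Z$ is a nonsingular multiplier of $\mathbf a$, then $Z^{-1}$ is a multiplier of $\mathbf a^*$.*

(ii) *If $Z$ is a multiplier of $\mathbf a$, then $a_i\ker Z\subseteq\ker Z^*$ for every $i$.*

(iii) *Suppose $L$ has the complete convexity property. For every ordered orthonormal basis, $\mathbf a$ has a nonzero multiplier that is upper triangular in that basis and whose diagonal entries have nonnegative real parts.*

**Proof.** For $H\in\mathbb C^{r\times n}$ put $\mathcal TH:=\sum_i\epsilon_ia_iHA_i^*$. The tuples $(HA_iH^*)$ generate $\mathcal A_r$. Thus $Z$ is a multiplier exactly when

$$\langle\mathcal TH,ZH\rangle\ge0\quad\text{for all }H.$$

The corresponding operator for $\mathbf a^*$ is $\mathcal T^*$, so replacing $H$ by $Z^{-1}H$ proves (i).

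If $Zv=0$, this nonnegative quadratic form vanishes at $H=vx^*$ for every $x$. Its derivative vanishes there too, which gives $\sum_i\epsilon_i(Z^*a_iv)(A_ix)^*=0$. Linear independence of the $A_i$ proves (ii).

For (iii), let $P:=\operatorname{diag}(t,t^2,\dots,t^r)$ in the given basis, with $t>1$. By Lemma 1, the convex cones $\mathcal C(\mathbf a)$ and $\{-PR:R\succ0\}$ are disjoint. Separating them gives a multiplier $Z$ with $\|Z\|=1$ and $\Re(PZ)\succeq0$. Hence

$$\operatorname{Re}z_{ii}\ge0,\qquad |t^iz_{ij}+t^j\bar z_{ji}|\le2t^{(i+j)/2}.$$

Any limit point as $t\to\infty$ has the required properties. □

In the next three lemmas we make the following assumption, which Lemma 6 will refute.

**(H)** *$d\ge2$, $L$ has the complete convexity property, and neither $L$ nor $L^*$ is $p$-monotone for any $p\in(1,2]$.*

**Lemma 3.** *Assume* (H). *There is $X_0\in\mathcal H^n$ with $\operatorname{tr}X_0L(X_0)>0$. There is also $u\in\mathbb C^n$ such that the numbers $g(u,v)$, $v\in\mathbb C^n$, span $\mathbb C$ over $\mathbb R$.*

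**Proof.** Since $L$ is not monotone, $L\ne-L^*$. If $L=L^*$, then $L(X)=-\lambda X$ for some $\lambda>0$ and $X\ne0$. A full rank factorization $X=UV^*$ gives $U^*L(UV^*)V=-\lambda(U^*U)(V^*V)$, contrary to Lemma 1. So $L\ne L^*$.

Lemma 1 also gives $\langle L(uu^*),uu^*\rangle=g(u,u)\ge0$. If $X_0$ did not exist, $L+L^*$ would be negative semidefinite. It would then annihilate every $uu^*$, and so be zero.

The function $g$ determines $L$, since the matrices $uu^*\otimes vv^*$ span the whole tensor product. The function belonging to $L^*$ is $\bar g$. Thus $\operatorname{Re}g$ and $\operatorname{Im}g$ are nonzero real polynomials. Choose $u,v,w$ so that none of $g(u,v),g(v,w),g(w,u)$ is real or purely imaginary.

If the second assertion fails, the argument modulo $\pi$ of a nonzero $g(x,y)$ depends only on $x$; call it $\theta_x$. Since $g(y,x)=\overline{g(x,y)}$, we get $\theta_u=-\theta_v=\theta_w=-\theta_u$ modulo $\pi$. This contradicts the choice of $g(u,v)$. □

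Fix $u$ as in Lemma 3, and $v$ with $g(u,v)\ne0$. Put $\mathbf s:=(u^*A_iu)\in\mathcal A_1$. The cone $\mathcal C(\mathbf s)$ has an interior point $\omega$ with $|\omega|=1$, and $\bar\omega$ is interior to $\mathcal C(\mathbf s^*)$.

**Lemma 4.** *Assume* (H). *There is a compression $\mathbf a$ such that each of $\mathcal C(\mathbf a)$ and $\mathcal C(\mathbf a^*)$ contains a rich set, and $\sum_i\epsilon_i\overline{(v^*A_iv)}\,a_i$ is nonsingular.*

**Proof.** For each $\rho\in(\frac12,1]$ there are $k$ and a Hermitian $X$ with $\phi_\rho(L_k(X)X)>0$. A choice for $\rho=1$ also serves for $\rho=\frac12$, because every term of $\phi_{1/2}$ is nonnegative and some eigenvalue has negative real part. By compactness, finitely many $X$ serve for all $\rho\in[\frac12,1]$. Make such a choice for $L^*$ too.

Replace each $X$ by $X\oplus\varepsilon X_0$ with $\varepsilon$ small. The product then also has an eigenvalue with positive real part. Pad with zeros to a common order $r=nk$, and perturb to make every $X$ nonsingular.

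It is a generic property of $\mathbf a\in\mathcal A_r$ that $\mathbf b\mapsto[\mathbf a,\mathbf b]$ maps the span of $\mathcal A_r$ onto $\mathbb C^{r\times r}$. Indeed, this is a rank condition, and for $\mathbf a=\mathbf s\otimes I_r$ the image contains $g(u,w)E$ for all $w$ and all $E\succeq0$. The same example shows that the analogous property of $\mathbf a^*$, and the stated nonsingularity, are generic.

Choose an interior point $\mathbf a$ with these properties, close to $(A_i\otimes I_k)$. For each chosen $X$, the tuple $X\mathbf aX$ is interior to $\mathcal A_r$. Therefore

$$[\mathbf a,X\mathbf aX]=\Big(\sum_i\epsilon_ia_iXa_i^*\Big)X$$

is interior to $\mathcal C(\mathbf a)$. It is close to $L_k(X)X$. As a product of two Hermitian matrices, it has a real characteristic polynomial. Small balls about these finitely many matrices form a rich set. The argument for $\mathbf a^*$ is the same. □

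The following lemma is the only place in the proof of (1) ⇒ (2) where $d\ge2$ is used.

**Lemma 5.** *Assume* (H). *There are a compression $\mathbf c$ of order $m=2r+2$, rich sets $\mathcal O,\mathcal O'\subset\mathbb C^{r\times r}$, and a constant $K$ with the following property.*

*For any $l$, partition matrices on $\mathbb C^m\otimes\mathbb C^l$ according to $\mathbb C^m=\mathbb C\oplus\mathbb C^r\oplus\mathbb C^r\oplus\mathbb C$. Let $Z$ be a block upper triangular multiplier of $\mathbf c\otimes I_l$, and put $R:=\Re(\bar\omega Z_{11})$. Then $R\succeq0$, and:*

(i) *$|y^*Zx|\le K\|(I\otimes R^{1/2})x\|\,\|(I\otimes R^{1/2})y\|$ for all $x,y$.*

(ii) *$K\langle W\otimes E,Z_{22}\rangle\ge\operatorname{tr}RE$ for all $W\in\mathcal O$ and $E\succeq0$.*

(iii) *If $x\in\mathbb C^l$ and $x^*Z_{44}x=0$, then $Z_{11}x=0$.*

(iv) *If $Z_{11}$ is nonsingular, so is $Z$.*

*The same holds for $\mathbf c^*\otimes I_l$, with $\bar\omega,\mathcal O',Z_{33}$ in place of $\omega,\mathcal O,Z_{22}$.*

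**Proof.** Take $\mathbf a$ from Lemma 4. We choose $\mathbf c$ close to $\mathbf c^0:=\mathbf s\oplus\mathbf a\oplus\mathbf a\oplus\mathbf s$. Let $\mathbf a^j$ denote the $j$th summand.

*Step 1.* Let $W_0$ be interior to $\mathcal C(\mathbf a^j)$. We claim that, for all $\mathbf c$ near $\mathbf c^0$, every block upper triangular multiplier $Z$ of $\mathbf c$ satisfies

$$\langle W,Z_{jj}\rangle\ge0\quad\text{for all }W\text{ in a fixed neighbourhood of }W_0.\tag{4}$$

Choose finitely many compressions $\mathbf b$ such that $W_0$ is interior to the convex hull of the matrices $[\mathbf a^j,\mathbf b]$. Let $\mathbf a'$ be the direct sum of the summands preceding $\mathbf a^j$. The operator $N\mapsto\sum_i\epsilon_ia_i'Nb_i^*$ is nonsingular when $b_i=(v^*A_iv)I$, and hence for generic $\mathbf b$. We may assume that it is nonsingular for each chosen $\mathbf b$.

Split the rows into those before, in, and after block $j$, and put

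$$H:=\begin{bmatrix}N\\I\\0\end{bmatrix},\qquad B:=\sum_i\epsilon_ic_iHb_i^*.$$

For $\mathbf c$ near $\mathbf c^0$, a unique $N$ makes the top part of $B$ zero. (For $j=1$ this part is absent.) As $\mathbf c\to\mathbf c^0$, we have $N\to0$, and the middle part $B_j$ tends to $[\mathbf a^j,\mathbf b]$. Triangularity gives

$$0\le\langle[\mathbf c,H\mathbf bH^*],Z\rangle=\langle B,ZH\rangle=\langle B_j,Z_{jj}\rangle.$$

Taking convex combinations proves (4).

Apply this to $\omega$ with $j=1$, and to the centres of the balls in Lemma 4 with $j=2$. For $L^*$, apply it with $j=1$ and $j=3$.

*Step 2.* Let $e$ be the first coordinate vector of $\mathbb C^m$. Generically, $c_1$ is nonsingular and, with $J:=c_1^{-1}c_2$, each of the families

$$\{J^\nu e\}_{0\le\nu<m},\qquad \{e^*c_1J^\nu\}_{0\le\nu<m}\tag{5}$$

is a basis. It suffices to give one example. Since $A_1,A_2$ are independent, there are $u_1,\dots,u_m$ for which the ratios $u_j^*A_2u_j/u_j^*A_1u_j$ are defined and distinct. Take $c_i=G^*\operatorname{diag}(u_j^*A_iu_j)G$, where $G$ is nonsingular and $Ge=(1,\dots,1)^T$. Both families are bases by the Vandermonde determinant.

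Fix $\mathbf c$ close enough to $\mathbf c^0$ for Step 1, such that both $\mathbf c$ and $\mathbf c^*$ have this property.

Let $Z$ be as in the statement. Lemma 2(ii) and a dimension count give $(c_1\otimes I)\ker Z=\ker Z^*$. Hence $\ker Z$ is invariant under $J\otimes I$. If $Z_{11}=0$, the kernel contains $e\otimes\mathbb C^l$, so $Z=0$ by (5). If $Z_{11}$ is nonsingular, the range of $Z$ contains $e\otimes\mathbb C^l$. Then every $e^*c_1J^\nu\otimes I$ annihilates $\ker Z$, so $\ker Z=0$. This proves (iv).

*Step 3.* Take $l=1$. By Step 2, every nonzero block upper triangular multiplier is nonsingular, so its diagonal blocks are nonzero. The inequalities (4) are therefore strict in the interiors of the neighbourhoods. These multipliers form a closed cone. After shrinking the balls, compactness gives a rich set $\mathcal O$ and $K_0$ such that

$$\|Z\|\le K_0\operatorname{Re}(\bar\omega Z_{11}),\qquad \operatorname{Re}(\bar\omega Z_{11})\le K_0\langle W,Z_{22}\rangle\quad(W\in\mathcal O).\tag{6}$$

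For general $l$ and $x,y\in\mathbb C^l$, put $Z[x,y]:=(I\otimes y)^*Z(I\otimes x)$. Since $[\mathbf c,\mathbf b]\otimes xx^*=[\mathbf c\otimes I,\mathbf b\otimes xx^*]$, the matrix $Z[x,x]$ is a block upper triangular multiplier of $\mathbf c$. Applying (6) to it gives $R\succeq0$ and (ii).

Polarization and rescaling give $\|Z[x,y]\|\le2K_0\|R^{1/2}x\|\|R^{1/2}y\|$. Summing over the coordinates of $\mathbb C^m$ proves (i), with $K=2mK_0$. Finally, if $x^*Z_{44}x=0$, then $Z[x,x]$ is singular and hence zero. Thus $Rx=0$, and (i) gives (iii).

The proof for $\mathbf c^*$ is identical, and we take the larger of the two constants. □

**Lemma 6.** *Assumption* (H) *is contradictory.*

**Proof.** Take the objects in Lemma 5, and let $M>0$. Constants below do not depend on $M$. Lemma 10 (see Appendix) supplies

$$T=\sum_\nu W_\nu\otimes P_\nu,\qquad W_\nu\in\mathcal O,\quad P_\nu\succeq0,\quad E:=\sum_\nu P_\nu\preceq2I,$$

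and vectors $\xi,\eta$ of norm at most $C$, such that $T(I-\xi\eta^*)$ has real nonpositive spectrum. It supplies corresponding $T',E',\xi',\eta'$ for $\mathcal O'$. The matrices $E,E'$ have a common first direct summand $\operatorname{diag}(t_1,\dots,t_N)$, where $t_j\ge0$ and $\sum t_j\ge M$.

Pad both systems with zeros so that they act on $\mathbb C^r\otimes\mathbb C^l$, with the last coordinate of $\mathbb C^l$ unused. Put $h:=e_1\otimes e_l$ and

$$\widehat T:=(I-h\eta^*)T(I+\xi h^*)=T+(T\xi)h^*-h(T^*\eta)^*-(\eta^*T\xi)hh^*.\tag{7}$$

This has the spectrum of $T(I+\xi h^*)(I-h\eta^*)$. The latter matrix has range in $h^\perp$ and agrees with $T(I-\xi\eta^*)$ on $h^\perp$. Thus $\widehat T$ has real nonpositive spectrum. Define $\widehat T'$ in the same way.

Choose orthonormal bases of the four blocks of $\mathbb C^m\otimes\mathbb C^l$ as follows:

- in the first, the standard basis;
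- in the second, a basis making $\widehat T^*$ upper triangular;
- in the third, a basis making $(\widehat T')^*$ upper triangular;
- in the fourth, a basis beginning with a multiple of $\mathbf 1:=(1,\dots,1)^T$.

Concatenate them, and let $Z$ be the multiplier of $\mathbf c\otimes I_l$ given by Lemma 2(iii). Let $z_1,\dots,z_l$ be the diagonal entries of $Z_{11}$. By Lemma 5(i),

$$|z_j|/K\le R_{jj}\le|z_j|.\tag{8}$$

We first show that $Z$ is nonsingular. Since $Z\ne0$, we have $R\ne0$, so some $z_i\ne0$. Take the largest such $i$. Whenever $z_j=0$, Lemma 5(i) shows that row and column $j$ of both $Z_{11}$ and $Z_{44}$ vanish. Hence $(Z_{11}\mathbf 1)_i=z_i\ne0$. Now $\mathbf 1$ is an eigenvector of $Z_{44}$, and its eigenvalue is nonzero by Lemma 5(iii). So no row of $Z_{44}$ vanishes, and every $z_j$ is nonzero. Lemma 5(iv) applies.

Next put $\tau:=\operatorname{tr}RE$. Since $\mathcal O$ is bounded, the Cauchy–Schwarz inequality gives

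$$|y^*Tx|\le C\|(I\otimes E^{1/2})x\|\,\|(I\otimes E^{1/2})y\|.$$

Consequently $\|T\|\le C$, and both $(I\otimes R^{1/2})T$ and $(I\otimes R^{1/2})T^*$ have norm at most $C\sqrt\tau$.

The matrices $\widehat T^*$ and $Z_{22}$ are upper triangular in the same basis. The signs of their diagonal entries give $\langle\widehat T,Z_{22}\rangle\le0$. Using (7) and Lemma 5(i), (ii), we obtain

$$0\ge\tau/K-C\sqrt{\tau R_{ll}}-CR_{ll}.$$

Thus $\tau\le CR_{ll}$, and (8) yields

$$\sum_{j=1}^Nt_j|z_j|\le C|z_l|.\tag{9}$$

By Lemma 2(i), $Z^{-1}$ is a multiplier of $\mathbf c^*\otimes I_l$. It is triangular in the same basis, and its diagonal entries have nonnegative real parts. The same calculation in the third block gives

$$\sum_{j=1}^Nt_j|z_j|^{-1}\le C|z_l|^{-1}.\tag{10}$$

Multiplying (9) and (10) and applying the Cauchy–Schwarz inequality, we get $M\le\sum t_j\le C$. This is false for large $M$. □

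We turn to the converse implications. The use of $\operatorname{Re}\mu^p$ below follows the classical proofs of the M. Riesz inequality; see [12].

**Lemma 7.** *Let $1<p\le2$. If $L$ is $p$-monotone, then item 3 of Theorem 1 holds with exponent $p$. If $L^*$ is $p$-monotone, it holds with exponent $p/(p-1)$. In both cases,*

$$\|S\|_2\le14\sqrt{nk}\;\|S+L_G(S)\|_2.\tag{11}$$

**Proof.** Suppose $L$ is $p$-monotone. Put

$$F:=S+L_G(S),\qquad T:=\begin{bmatrix}0&S\\S-F&0\end{bmatrix}.$$

Then $\|\Im T\|_p=2^{1/p-1}\|F\|_p$. Each diagonal block of $T^2$ has the spectrum of $-XL_k(X)$, where $X=GSG^*$. The eigenvalues $\mu_j=x_j+iy_j$ of $T$ therefore satisfy $\sum_j\operatorname{Re}(\mu_j^2)^{p/2}\le0$.

Considering separately $|y_j|\le|\mu_j|/2$ and $|y_j|>|\mu_j|/2$ gives

$$\operatorname{Re}(\mu_j^2)^{p/2}\ge\tfrac12|\mu_j|^p-6|y_j|^p.$$

Hence $\|x\|_p\le12\|y\|_p$. In a Schur basis, write $T=\operatorname{diag}(\mu_j)+N$ with $N$ nilpotent. Then $\|y\|_p\le\|\Im T\|_p$ and $\|\Im N\|_p\le2\|\Im T\|_p$. Theorem 3(i) gives

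$$\|S\|_p\le\|T\|_p\le\|x\|_p+\|\Re N\|_p+\|\Im T\|_p\le(13+2c_p)\|F\|_p.$$

Also $\|x\|_2\le12\|y\|_1\le12\sqrt{nk}\,\|F\|_2$ and $\|\Re N\|_2=\|\Im N\|_2\le\|F\|_2$. This proves (11).

Finally, $I+L_G$ and $I+(L^*)_G$ are adjoint operators on $\mathcal H^{nk}$. The assertions for $L^*$ follow by duality of the Schatten norms. □

**Lemma 8.** *Item 3 of Theorem 1 implies item 1.*

**Proof.** Let $X_1,X_2\in\mathrm{SOL}(L_k,Q)$. For $\varepsilon>0$, use the Nesterov–Todd scaling [11] to choose a nonsingular $G$ with

$$G^{-1}(X_1+X_2+\varepsilon I)G^{-*}=G^*(Y_1+Y_2+\varepsilon I)G=:\Lambda.$$

Put $\widetilde X_j:=G^{-1}X_jG^{-*}$ and $\widetilde Y_j:=G^*Y_jG$. These lie between $0$ and $\Lambda$, and $\operatorname{tr}\Lambda^2$ stays bounded as $\varepsilon\to0$. Pass to a sequence along which they converge.

For $D:=\Lambda-\widetilde X_1-\widetilde X_2$ we have $0\preceq D\preceq\Lambda$, so

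$$\|D\|_2^2\le\operatorname{tr}D\Lambda=\varepsilon\operatorname{tr}(Y_1+Y_2+\varepsilon I)\to0.$$

The same holds with $X$ and $Y$ interchanged. The limits thus satisfy $\widetilde X_1-\widetilde Y_1=\widetilde Y_2-\widetilde X_2$ and $\widetilde X_j\widetilde Y_j=0$. By uniqueness of positive and negative parts, they satisfy $\widetilde X_1=\widetilde Y_2$ and $\widetilde Y_1=\widetilde X_2$.

For $S:=\widetilde X_1-\widetilde X_2$ along the sequence, it follows that $S+L_G(S)\to0$. Item 3 gives $S\to0$. The trace of (3) equals $\operatorname{tr}SL_G(S)$ for every $\varepsilon$, so it is zero. □

**Lemma 9.** *Let $L=\pm M_A$ with $A\ne0$. Then $L$ has the complete convexity property if and only if the sign is positive and the cone $\Sigma:=\{x^*Ax:x\in\mathbb C^n\}$ contains no line through the origin.*

**Proof.** By Lemma 1, the property implies that no value of $g$ is negative. This proves necessity.

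Conversely, $\Sigma$ is convex by the Toeplitz–Hausdorff theorem. Multiplying $A$ by a scalar of modulus one, we may assume $\Re A\succeq0$. Put $B:=A\otimes I_k$, whose quadratic form takes values in $\Sigma$. A vector with $x^*Bx=0$ lies in $\ker\Re B$, on which the form of $\Im B$ is semidefinite. Therefore

$$x^*Bx=z^*Bz=0\quad\Longrightarrow\quad x^*Bz=0.\tag{12}$$

Let $H$ be the difference of two solutions. By (3), $W:=HBHB^*$ is the negative of a product of positive semidefinite matrices. Its nonzero eigenvalues are thus negative and semisimple. If $\operatorname{tr}W\ne0$, there are $\lambda>0$ and $x,y$ with

$$Wx=-\lambda x,\qquad W^*y=-\lambda y,\qquad x^*y\ne0.$$

Put $z:=HB^*Hy$, so that $Bz=-\lambda y$. Then

$$(HB^*x)^*B(HB^*x)=-\lambda x^*Bx,\qquad z^*Bz=-\lambda(Hy)^*B(Hy).$$

Since $\Sigma\cap(-\Sigma)=\{0\}$, all these numbers vanish. Now (12) gives $x^*y=0$, a contradiction. □

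**Proof of Theorem 1.** The three implications are Lemmas 6, 7 and 8. □

**Proof of Theorem 2.** If $XL_k(X)=0$, then $X^+$ and $X^-$ both solve the problem with $Q=L_k(X)^+-L_k(X^+)$. Together with (3), this shows that all problems have at most one solution exactly when $L$ has the complete convexity property and $XL_k(X)=0$ forces $X=0$.

In that case the normal map $Z\mapsto Z^--L_k(Z^+)$ (see [7]) is injective. It is continuous and positively homogeneous. By invariance of domain its image is an open cone containing $0$, so it is onto. Every problem therefore has a solution.

For $d\ge2$, apply Theorem 1. For $d=1$, the sign must be positive by Lemma 9. If $u^*Au=0$ with $u\ne0$, then $X=uu^*$ satisfies $XM_A(X)=0$. If there is no such $u$, then Lemma 9 applies, and zero is outside the numerical range of $B=A\otimes I_k$. Hence $XBXB^*=0$ gives $XBX=0$, and then $X=0$. □

**Remark 1.** Suppose the $A_i$ are real. Replacing each complex entry by its real $2\times2$ representation preserves products, adjoints and positivity, and intertwines $L_k$ with $L_{2k}$. It adjoins the conjugate spectrum and repeats each singular value. Thus convexity, having at most one solution, and the other conditions of Theorems 1 and 2 hold in all real orders exactly when they hold in all complex orders. The existence argument is unchanged. Condition (a) becomes definiteness of $A+A^T$, as in [1].

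**Corollary 1.** *Let $d\ge2$ and let $L$ have the complete convexity property. Then $L^*$ has it too, and $\operatorname{Re}g(u,v)\ge0$ for all $u,v$. If the $A_i$ are commuting normal matrices, then $L$ is monotone.*

**Proof.** Item 2 of Theorem 1 is symmetric in $L$ and $L^*$. Take

$$X=\begin{bmatrix}0&uv^*\\vu^*&0\end{bmatrix}.$$

Apart from zeros, both $XL_2(X)$ and $XL_2^*(X)$ have the eigenvalues $g(u,v)$ and $\overline{g(u,v)}$. If their real part were negative, (2) would fail for every $p$.

Commuting normal coefficients have a common orthonormal eigenbasis $(u_i)$. In this basis, $L$ multiplies the $(i,j)$ entry by $g(u_i,u_j)$. This proves the last assertion. □

**Example 1.** Let $A=\begin{bmatrix}1&2\\-2&1\end{bmatrix}$. Then $M_A$ has the complete GUS-property. At unit eigenvectors of $A$, its function $g$ takes the value $(1+2i)^2=-3+4i$. Hence neither $M_A$ nor its adjoint is $p$-monotone for any $p$, and Theorem 1 needs $d\ge2$.

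Moreover, for every $0<\varepsilon<3$, the regularized transformation $X\mapsto AXA^T+\varepsilon X$ has a nonconvex solution set in some order, by Corollary 1.

**Example 2.** Given $p_0\in(1,2]$, choose $1<q<p_0$. For $n=m+1$, put

$$L(X):=X-\eta\,(x_{22}+\dots+x_{nn})\,e_1e_1^*,\qquad \eta:=\frac{m^{1/q-1}}{2\beta_q}.$$

Hölder's inequality for the diagonal blocks gives $\|X-L_k(X)\|_q\le\|X\|_q/(2\beta_q)$. By Theorem 3(ii), the map $X\mapsto(X-L_k(X)-Q)^+$ is a contraction. Its fixed points are the solutions, so $L$ has the complete GUS-property.

At $X=\operatorname{diag}(\eta m/2,1,\dots,1)$, the sum in (2) is at least $(m^{1/q}/4\beta_q)^p-m$. For $L^*$ at $X=\operatorname{diag}(1,\eta/2,\dots,\eta/2)$, it is at least $m^{2/q-1}/(16\beta_q^2)-1$. So for large $m$, $L$ is not $p$-monotone for any $p\ge p_0$, and $L^*$ is not $p$-monotone for any $p$. Item 2 of Theorem 1 therefore needs both alternatives, and exponents arbitrarily close to $1$.

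The last consequence is a standard short-step argument, as in the monotone case [10], with (11) in place of monotonicity.

**Corollary 2.** *Let $d\ge2$, let $L$ have the complete convexity property, and put $N:=nk$ and $\gamma:=14\sqrt N$. Suppose we are given $X\succ0$ and $\mu>0$ such that $Y=L_k(X)+Q$ satisfies*

$$\|I-\mu^{-1}X^{1/2}YX^{1/2}\|_2\le\frac1{2\gamma^2}.\tag{13}$$

*For $0<\varepsilon\le\frac12$, one can reduce $\mu$ to at most $\varepsilon\mu$, preserving* (13), *in $O(N^{3/2}\log(1/\varepsilon))$ Newton steps. The implied constant is absolute.*

**Proof.** Put $G:=\mu^{-1/4}X^{1/2}$ and solve $S+L_G(S)=I-\mu^{-1}X^{1/2}YX^{1/2}$. By (11), $\|S\|_2\le1/(2\gamma)$. The pair

$$X':=X^{1/2}(I+S)X^{1/2},\qquad Y':=\mu X^{-1/2}(I-S)X^{-1/2}$$

is strictly feasible, and $X'Y'/\mu$ is similar to $I-S^2$. With $\mu':=\mu/(1+\theta)$, the new left side of (13) is at most $1/(4\gamma^2)+\theta\sqrt N$. Take $\theta=1/(4\gamma^2\sqrt N)$. □

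## Appendix

The lemma below was used in Lemma 6. It does not involve complementarity. It says that a bounded rank-one correction can move the whole spectrum of a suitable matrix to the nonpositive axis, however large its total weight is.

**Lemma 10.** *Let $\mathcal O,\mathcal O'\subset\mathbb C^{r\times r}$ be rich. There is a constant $C$ such that, for every $M>0$, there is a diagonal $E_0\succeq0$ with $\operatorname{tr}E_0\ge M$ for which the following holds for $\mathcal O$, and likewise for $\mathcal O'$.*

*There are a finite sum $T=\sum_\nu W_\nu\otimes P_\nu$, with*

$$W_\nu\in\mathcal O,\qquad P_\nu\succeq0,\qquad \sum_\nu P_\nu=E_0\oplus E_1\preceq2I,$$

*and vectors $\xi,\eta$ of norm at most $C$, such that $T(I-\xi\eta^*)$ has real nonpositive spectrum.*

**Proof.** We treat $\mathcal O$. The matrix $E_0$ will depend only on three parameters $\delta,\rho,\sigma$, which can be chosen in common for the two sets.

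*Step 1: a finite family of polynomials.* By compactness, choose $W_0,\dots,W_q\in\mathcal O$ as in the definition of a rich set, such that $\phi_1(W_0)>0$ and

$$\max_{1\le a\le q}\phi_\rho(W_a)>0\qquad(\tfrac12\le\rho\le1).$$

By perturbing the diagonal of a Schur form, replace each $W_a$ by two nearby matrices $W_{a,1},W_{a,2}\in\mathcal O$ with mutually conjugate spectra. We can arrange that all eigenvalues of all these matrices are nonreal and have pairwise distinct arguments. Below, $w$ ranges over these eigenvalues. Put

$$f_a(x):=\det(I-xW_{a,1})\det(I-xW_{a,2}),\qquad \phi_\rho(f_a):=2\phi_\rho(W_{a,1}).$$

Each $f_a$ is a real polynomial with a zero in the open right half-plane. We have $\phi_1(f_0)>0$, and $\max_{a\ge1}\phi_\rho(f_a)>0$ for every $\rho\in(0,1]$. For $\rho<\frac12$ the last assertion is automatic.

Choose $\delta\in(0,\pi/2)$ so small that all $(1\pm i\tan\delta)W_{a,j}$ lie in $\mathcal O$, and the closed sectors of half-angle $\delta$ about the rays through the $w$ meet one another and the real axis only at $0$. Let

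$$\Gamma:=\bigcup_w\{se^{\pm i\delta}/w:s>0\},\qquad \psi(x):=\log(1+|x|).$$

The rays of $\Gamma$ avoid the zeros of the $f_a$ and of $1+x$. Hence, if $u=\log|f_a|$ or $u=\log|1+x|$, then for $x\in\Gamma$ and $t>0$,

$$\Big|\frac d{dt}u(tx)\Big|\le\frac{C|x|}{1+t|x|},\qquad |u(x)|\le C\psi(x),\qquad \log|f_a(x)|\ge\psi(x)-C.\tag{14}$$

For $0<\rho<1$ and $x\in\Gamma$, we claim that

$$\int_0^\infty\big(\log|f_a(tx)|-\phi_\rho(f_a)\log|1+tx|\big)\frac{dt}{t^{1+\rho}}\ge0,\tag{15}$$

with strict inequality if $\operatorname{Re}x\le0$. Euler's beta integral and analytic continuation give

$$\int_0^\infty\log|1+ts|\,\frac{dt}{t^{1+\rho}}=\frac{\pi\operatorname{Re}s^\rho}{\rho\sin\pi\rho},\qquad s\notin(-\infty,0].\tag{16}$$

By homogeneity and symmetry, take $x=e^{i\theta}$ with $0<\theta<\pi$. Consider a conjugate pair $-w=|w|e^{\pm i\alpha}$, where $0<\alpha<\pi$. Up to a positive factor, its contribution to (15) is

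$$\cos\big(\rho\min\{\theta+\alpha,\,2\pi-\theta-\alpha\}\big)-\cos\rho(\theta+\alpha).$$

This is zero if $\theta+\alpha\le\pi$. Otherwise it equals $2\sin(\rho\pi)\sin\rho(\theta+\alpha-\pi)>0$. Some pair has $\alpha>\pi/2$, so the claim follows.

We also record two elementary bounds for $0<\rho<1$. They follow from $\psi(tx)\le t|x|$, and from $\psi(tx)\le\psi(\sigma x)+\log(t/\sigma)$ for $t\ge\sigma$:

$$\int_0^\sigma\psi(tx)\frac{dt}{t^{1+\rho}}\le\frac{2\sigma^{-\rho}}{1-\rho}\,\psi(\sigma x)\qquad(\sigma|x|\le1),\tag{17}$$

$$\int_\sigma^\infty\psi(tx)\frac{dt}{t^{1+\rho}}\le\frac{\sigma^{-\rho}}{\rho^2}\big(1+\psi(\sigma x)\big).\tag{18}$$

When $\sigma|x|\ge1$, the last factor is at most $3\psi(\sigma x)$.

*Step 2: correcting errors at small scales.* Let $\mathcal U$ consist of the functions on $\Gamma$ of the form

$$U(x)=\sum_{a=1}^q\int\log|f_a(tx)|\,d\nu_a(t)-\int\log|1+tx|\,d\nu(t),$$

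where the measures are finite, nonnegative and compactly supported in $(0,1]$. We regard the measures as part of the data, and put $m(U):=\int t^2\,d(\nu+\sum_a\nu_a)$.

For $0<\tau\le1$, let $\kappa(\tau)$ be the infimum of the numbers $c$ for which some $U\in\mathcal U$ satisfies

$$U(x)\ge\psi(\tau x)-c\,\psi(x)\quad(x\in\Gamma),\qquad \tau^2+m(U)\le c.$$

The function $\kappa$ is nondecreasing and at most $1$. Combining two choices as $U_1(\tau_2x)+c_1U_2(x)$ shows that $\kappa(\tau_1\tau_2)\le\kappa(\tau_1)\kappa(\tau_2)$. We prove that

$$\kappa(\tau)=O(\tau^\rho)\quad\text{for every }\rho<1.\tag{19}$$

Let $\rho_0$ be the supremum of the exponents for which this bound holds.

Choose $x_0$ such that $\log|f_1|\ge\psi/2$ on $\Gamma$ for $|x|\ge x_0$. Choose $\tau\le\frac12$ such that $\psi(\tau x)\le\psi(x)/4$ for $|x|\le x_0$. By (14), the function $U=\varepsilon\log|f_1|$ gives $\kappa(\tau)\le1-\varepsilon/2$ for small $\varepsilon$. Submultiplicativity now gives $\rho_0>0$.

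Suppose $\rho_0<1$. Choose $a\ge1$ with $\phi_{\rho_0}(f_a)>0$, and a positive $c$ slightly smaller than this number. Put $u:=\log|f_a|-c\log|1+x|$. By (15) and (16),

$$\int_0^\infty u(t\zeta)\,\frac{dt}{t^{1+\rho_0}}>0$$

for each of the finitely many $\zeta\in\Gamma$ of modulus one.

For small $\varepsilon>0$, put $\alpha:=\rho_0-\varepsilon>0$, $\beta:=\rho_0+\varepsilon<1$ and $\chi(t):=\min(t^{-\alpha},t^{-\beta})$. For every $s>0$, the ratio $\chi(ts)/\chi(s)$ lies between the two numbers $t^{-\rho_0}e^{\pm\varepsilon|\log t|}$. By dominated convergence we can therefore fix $\varepsilon$ so that

$$\int_0^\infty u(tx)\chi(t/\tau)\frac{dt}t\ge c'\chi\Big(\frac1{\tau|x|}\Big)\ge c''\psi(\tau x)$$

for all $\tau$ and $x\in\Gamma$, with constants $c',c''>0$.

For $0<\sigma<\tau$, let $U$ be $1/c''$ times the part of this integral over $[\sigma,1]$. Then $U\in\mathcal U$, $m(U)\le C\tau^\beta$, and

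$$U(x)\ge\psi(\tau x)-C\tau^\beta\psi(x)-C(\tau/\sigma)^\alpha\psi(\sigma x).\tag{20}$$

To check (20), use (14), (17) and (18) in three ranges.

- For $1\le|x|\le1/\sigma$, the two omitted tails are bounded by the last two terms.
- For $|x|\le1$, both $|U(x)|$ and $\psi(\tau x)$ are at most $C\tau^\beta\psi(x)$.
- For $|x|\ge1/\sigma$, both are at most $C(\tau/\sigma)^\alpha\psi(\sigma x)$.

Cancel the last term of (20) using the definition of $\kappa(\sigma)$. This gives

$$\kappa(\tau)\le C\tau^\beta+C(\tau/\sigma)^\alpha\kappa(\sigma).$$

Since $\alpha<\rho_0$, the second term tends to zero with $\sigma$. Hence $\kappa(\tau)=O(\tau^\beta)$, contrary to $\beta>\rho_0$. This proves (19).

*Step 3: a rational function.* From now on, $C$ is independent of $M,\rho,\sigma$. Choose $\rho\in[\frac12,1)$ with $\phi_\rho(f_0)>0$ and $1/(1-\rho)>M+1$. By (17) and (18), the part over $[\sigma,1]$ of the integral (15), with $a=0$, is at least

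$$-C(1+\psi(x))-\frac{C\sigma^{-\rho}}{1-\rho}\,\psi(\sigma x).$$

Here we bound the omitted tails when $\sigma|x|\le1$, and the integral itself otherwise. By (19), $\sigma^{-\rho}\kappa(\sigma)\to0$. So for every sufficiently small $\sigma$ there is $U\in\mathcal U$ with $m(U)\le C$ and

$$\int\log|f_0(tx)|\,d\nu_0(t)+U(x)\ge-C(1+\psi(x))\quad(x\in\Gamma),\tag{21}$$

where $d\nu_0=t^{-1-\rho}dt$ on $[\sigma,1]$. Take $\sigma$ so small that also $\int t\,d\nu_0>M+1$.

Replace each of the $q+2$ measures $\mu$ in (21) by the sum of unit point masses whose mass on $[t,1]$ is $\lfloor\mu([t,1])\rfloor$. Second moments do not increase. Since

$$\int u(tx)\,d\mu(t)=\int_0^1\mu([t,1])\,\frac d{dt}u(tx)\,dt,$$

the left side of (21) changes by at most $C\psi(x)$, by (14).

Let $t_{aj}$ be the points obtained from $\nu_a$, and $s_j$ those obtained from $\nu$. The $t_{0j}$ depend only on $\rho,\sigma$, and $\sum_jt_{0j}\ge M$. Define

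$$F(x):=\prod_{a=0}^q\prod_jf_a(t_{aj}x),\qquad G(x):=\prod_j(1+s_jx).$$

After adding a fixed number of further points $t_{1j}=1$, (14) and (21) give

$$|G(x)/F(x)|\le\frac C{1+|x|}\quad(x\in\Gamma),\qquad \sum t_{aj}^2+\sum s_j^2\le C.\tag{22}$$

In particular, $\deg G<\deg F$.

Consider the arcs $x=e^{i\theta}/(2w)$, $|\theta|\le\delta$. On them, each linear factor of $F$ and $G$ is uniformly bounded away from zero. The second bound in (22) therefore gives

$$\log|G(x)/F(x)|=\gamma\operatorname{Re}x+O(1),\qquad \gamma:=G'(0)-F'(0)\in\mathbb R.$$

The endpoints of the arcs lie in $\Gamma$. Some lie in the open right half-plane and some in the open left half-plane, since this is true of the $w$. Thus (22) gives $|\gamma|\le C$, and so $|G/F|\le C$ on the arcs.

Let $\Omega:=\{z:0<|z|<2,\ |\arg z|<\delta\}$ and

$$\varphi(\lambda):=\frac{G(1/\lambda)}{\lambda F(1/\lambda)}.$$

We have shown that $|\varphi|\le C$ on the boundary of each $w\Omega$. Also, $\varphi$ is regular at $0$, and $\lambda\varphi(\lambda)\to1$ at infinity.

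*Step 4: the matrices.* We realize $\varphi$ by compressed multiplication operators, in the manner of Sarason [14]. Let $\pi_a(z):=\prod_j(z-t_{aj})$. Inside the closure of the polynomials in $L^2(\partial\Omega,|dz|)$, let $\mathcal K_a$ be the orthogonal complement of $\pi_a\mathbb C[z]$.

By Cauchy's formula, values and derivatives at points of $\Omega$ are bounded functionals. Hence $\mathcal K_a$ is identified with $\mathbb C[z]/(\pi_a)$. The compression $D_a$ of multiplication by $z$ to $\mathcal K_a$ has characteristic polynomial $\pi_a$. Its numerical range lies in the convex set $\overline\Omega$.

Let $w$ be an eigenvalue of $W_{a,1}$ or $W_{a,2}$. Since the sectors are disjoint, $\pi_a(z)\varphi(wz)$ is holomorphic on $\overline\Omega$. The functional

$$f\longmapsto\frac1{2\pi i}\int_{\partial\Omega}\varphi(wz)f(z)\,dz$$

therefore vanishes on $\pi_a\mathbb C[z]$. It is represented by some $\eta_w\in\mathcal K_a$ with $\|\eta_w\|\le C$. Let $\xi_w$ be the projection of the constant $1$ onto $\mathcal K_a$, so that $\|\xi_w\|\le C$. By Cauchy's formula, the sum of the principal parts of $\varphi$ in $w\Omega$ is

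$$w\,\eta_w^*(\lambda I-wD_a)^{-1}\xi_w.$$

Now put $T:=\bigoplus_{a,j}W_{a,j}\otimes D_a$, where $j=1,2$. Each $W_{a,j}$ is diagonalized by a fixed matrix, and $\varphi$ is the sum of its principal parts. Consequently

$$\varphi(\lambda)=\eta^*(\lambda I-T)^{-1}\xi,\qquad \|\xi\|,\|\eta\|\le C,\qquad \eta^*\xi=1.$$

The determinant formula for a rank-one perturbation gives

$$\det\big(\lambda I-T(I-\xi\eta^*)\big)=\det(\lambda I-T)\,\lambda\varphi(\lambda)=\lambda^{\deg F}G(1/\lambda).$$

Its zeros are $0$ and the numbers $-s_j$.

Finally, the location of the numerical range shows that $\Re D_a\preceq2I$ and that

$$P_{a,\pm}:=\tfrac12(\Re D_a\pm\cot\delta\;\Im D_a)\succeq0.$$

We have

$$D_a=(1+i\tan\delta)P_{a,+}+(1-i\tan\delta)P_{a,-},\qquad P_{a,+}+P_{a,-}=\Re D_a.$$

By the choice of $\delta$, the matrix $T$ has the required form, with $E_0:=\Re D_0$ written in an orthonormal eigenbasis. This matrix depends only on $\delta,\rho,\sigma$, and $\operatorname{tr}E_0=\sum_jt_{0j}\ge M$. □
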